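\documentclass[onecolumn,a4paper,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\en}{\mathcal{E}}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\epsilon}
\newcommand{\Aser}{A_{\mathrm{ser}}}
\newcommand{\Apar}{A_{\mathrm{par}}}
\newcommand{\Ash}{A_{\mathrm{sh}}}

\begin{document}

\title{A Doubly Logarithmic Law for the Value of Processors\\ in Timely Multi-Step Update Processing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An update needs $n$ sequential processing steps, a processor at speed $f$ draws power $f^\al$, and the total average power is limited. We determine how much extra processors can lower the minimum Age of Information (AoI) over all causal policies. Step workloads are i.i.d., unknown in advance and light-tailed, with a distribution function of order $x^\beta$ near zero, where $1\le\beta<\al$. This includes exponential workloads. Put $\theta=1-\beta/\al$. For $m>(\al-1)/2$ parallel processors that do not share intermediate results, the minimum age is an explicit multiple of $(n-\log_{1/\theta}\ln(emn))^+$, up to an additive constant independent of $n$ and $m$. Processors in series obey the same formula with $m=1$. With $n$ processors each, the two architectures therefore tie up to an additive constant. When results are shared at fixed checkpoints, we find the minimum age within constant factors for every $n$, $m$ and placement of checkpoints. For fixed $n$ without sharing, it decays as $m^{-\theta^n/(\al(1-\theta^n))}$. Finally, without sharing, policies that never waste power save no steps, and with unlimited processors each available speed level saves $\lceil\al/\beta\rceil-1$ steps, up to a bounded total error.
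\end{abstract}

\section{Introduction}
An edge node that serves a real-time application usually runs a chain of computations on each sensor reading before the result is useful. The reading ages throughout. Faster processors deliver fresher results, but power grows steeply with speed. A designer with a fixed power budget can instead spread the budget over more processors, either in series, with one processor per step, or in parallel, with every processor able to run the whole chain.

\subsection{AoI with Many Steps and Many Processors}
Ramani, Seskar and Yates~\cite{RSY} asked which arrangement keeps a monitor more timely under a power budget. They evaluated seven policies for two exponential steps on two processors. Their parallel policies beat their series policies, and coordination or sharing of intermediate results helped further. They left open state-dependent speeds, waiting, and general service times.

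A comparison of particular policies cannot tell whether an advantage belongs to the architecture or to the policy. For that we need the best age each architecture can reach. This paper studies that limit for $n$ steps and $m$ processors, allowing any causal rule for sampling, waiting, preemption and speed scaling.

\subsection{Age-Power Trade-off and the Use of Waste}
In~\cite{RSY}, work that never lowers the age is called \emph{wasted power}. Such work turns out to drive the answer.

Run a step for one time unit at a low speed $w$, and discard the update if the step has not finished. The attempt costs about $w^\al$ and succeeds with probability about $w^\beta$. The energy per success, $w^{\al-\beta}$, is small, but many candidates are consumed. If the later steps need $N$ candidates, then a step placed before them needs about $N^{1/\theta}$ candidates to keep its energy bounded. A supply of $N$ candidates thus makes about $\log_{1/\theta}\ln N$ steps almost free.

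Candidates come from parallel processors, and also from repeated attempts in time. A long computation can tolerate a jitter of order $\sqrt n$ in its starting times, so even a series system has a large supply. The main task is to prove that no causal policy does better than this.

\subsection{Paper Outline and Main Contributions}
Section~\ref{sec:model} gives the model and states three theorems. For the workloads described in the abstract, they say the following.
\begin{itemize}
\item Without sharing, $m>(\al-1)/2$ parallel processors save $\log_{1/\theta}\ln(emn)$ of the $n$ steps (or all of them, if this exceeds $n$), and a series system saves $\log_{1/\theta}\ln(en)$. Both counts are exact up to a constant (Theorem~\ref{thm:main}).
\item With sharing at fixed checkpoints, one formula gives the minimum age within constant factors, uniformly in all system sizes. It yields the exact exponent of $m$. It also shows that checkpoints must be $O(\log\log m)$ steps apart to gain more than a constant factor (Theorem~\ref{thm:share}).
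\item Without sharing, the saving requires waste and many speed levels. It is bounded if small workloads are too rare (Theorem~\ref{thm:need}).
\end{itemize}
Section~\ref{sec:converse} develops the lower bounds and Section~\ref{sec:policies} constructs the policies. Sections~\ref{sec:serpar}--\ref{sec:need} prove the theorems. Section~\ref{sec:num} evaluates the formulas, and Section~\ref{sec:open} discusses what remains open.

\subsection{Related Work}
The AoI literature is surveyed in~\cite{survey}. Preemptive memoryless servers with given rates were analyzed in series in~\cite{line} and in parallel in~\cite{parallel}. Scheduling for parallel servers with given service laws was studied in~\cite{bedewy}. For one server of fixed speed, optimal waiting was found in~\cite{wait}, and optimal joint sampling and preemption in~\cite{li}.

Apart from~\cite{RSY}, two works are closest to ours. Zhou et al.~\cite{zhou} optimize speed and sleep for one single-threaded CPU under a power budget, with every task run to completion. Banerjee and Ulukus~\cite{banerjee} give factor-two policies for multi-packet updates over parallel erasure channels. There the parts of an update may be served in any order, and there is no speed control. We know of no published result that determines the optimal age as a function of the number of speed-scalable processors.

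In the speed scaling literature, accelerating a task of unknown size goes back to~\cite{pace}, and sum-power constraints appear in~\cite{vaze}. Chan, Edmonds and Pruhs~\cite{chan} show that checkpointing changes the best competitive ratio for energy plus flow time from polynomial to logarithmic in the number of processors. Their workloads are adversarial and their objective is different from ours.

We borrow several ideas. Our policies use restarts with a cutoff~\cite{luby} and, at checkpoints, the cloning of successful runs~\cite{aldous}. Our lower bound decouples updates by pricing shared resources, as in Whittle's relaxation~\cite{whittle}. It uses an exponential-weights potential in which curvature absorbs a variance term, a device from online learning~\cite{hazan}. Doubly exponential recursions produce $\log\log$ laws in other settings, such as balanced allocations~\cite{azar}.

\section{System Model Overview}\label{sec:model}
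\subsection{Workloads, Speed and Power}
As in~\cite{RSY}, a processor at speed $f$ draws power $f^\al$, an idle processor draws none, and every execution of a step has an independent workload. We allow any $\al>1$. A workload $C>0$ has distribution function $F$ and is learned only when the step finishes. Throughout, $\E[C]=1$ and $\E[e^{xC}]<\infty$ for some $x>0$. We say that $F$ has \emph{index} $\beta$ if, for some positive constants $c_-$ and $c_+$,
\begin{equation}\label{eq:index}
c_-x^\beta\le F(x)\le c_+x^\beta,\qquad 0\le x\le1 .
\end{equation}
The exponential law and the uniform law on $[0,2]$ have index $1$. Gamma and Weibull laws with shape $\beta\ge1$ have index $\beta$.

\subsection{Architectures and Policies}
\emph{Checkpoints} divide the $n$ steps into consecutive \emph{segments} of lengths $n_1,\dots,n_s$. A \emph{thread} is one attempt to execute the steps of one segment in order. A thread of the first segment starts from a fresh sample, and its timestamp is its creation time. When a thread completes segment $i<s$, its output is shared. Any number of threads of segment $i+1$ may then be created from that output, and they inherit its timestamp. Completing segment $s$ delivers the update. The case $s=1$ means no sharing.

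In a \emph{parallel} system, each of $m$ processors can execute any step. In the \emph{series} system, $s=1$, there are $n$ processors, and processor $k$ executes only step $k$. At any time, a processor serves at most one thread and a thread uses at most one processor. The policies P-SSS and P-CAF of~\cite{RSY} are parallel with $s=1$. The policy P-SIU has a checkpoint after every step.

A \emph{policy} creates, pauses, moves and discards threads and sets their speeds. It does so as a measurable function of time, past step completions and an independent random seed. Storage is unlimited, work accrues continuously, and finitely many threads are created in finite time.

\subsection{Problem Formulation and Main Results}
The age $\Delta(t)$ is $t$ minus the largest timestamp delivered by time $t$, with $\Delta(t)=t$ before the first delivery. Let $\en[t,t']$ be the total energy used during $[t,t']$. The problem is
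\begin{subequations}\label{eq:problem}
\begin{alignat}{2}
&\text{minimize}&\quad&\bar\Delta=\limsup_{H\to\infty}\frac1H\,\E\int_0^H\Delta(t)\,dt\\
&\text{subject to}&&\limsup_{H\to\infty}\frac1H\,\E\,\en[0,H]\le P .
\end{alignat}
\end{subequations}
Multiplying all speeds by $\rho$ and dividing all durations by $\rho$ multiplies energies by $\rho^{\al-1}$ and power by $\rho^\al$. The infimum in~\eqref{eq:problem} therefore equals $AP^{-1/\al}$, where $A$ does not depend on $P$. We write $A$ as $\Aser(n)$ for the series system, $\Apar(n,m)$ for the parallel system without sharing, and $\Ash(n_1,\dots,n_s;m)$ for the parallel system with checkpoints.

The letter $K$ denotes a positive constant that depends only on $\al$ and $F$ and may change from line to line. The constants in $O(\cdot)$ and $\asymp$ also depend only on $\al$ and $F$. Define
\begin{equation}
c_\al=\frac{\al}{\al-1}\Bigl(\frac{\al-1}2\Bigr)^{1/\al},\qquad
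\theta=1-\frac\beta\al,\qquad
\ell(x)=\frac{\ln\ln(ex)}{\ln(1/\theta)},\qquad
\gamma_n=\frac{\theta^n}{\al(1-\theta^n)} .
\end{equation}

\begin{theorem}\label{thm:main}
Let $F$ have index $\beta\in[1,\al)$. For all $n\ge1$ and all $m>(\al-1)/2$,
\begin{align}
\Aser(n)&=c_\al\bigl(n-\ell(n)\bigr)^++O(1),\\
\Apar(n,m)&=c_\al\bigl(n-\ell(mn)\bigr)^++O(1).
\end{align}
The lower bound on $\Apar$ holds for every $m\ge1$. In particular, $\Aser(n)-\Apar(n,n)=O(1)$ as $n\to\infty$.
\end{theorem}

\begin{theorem}\label{thm:share}
Let $F$ have index $\beta\in[1,\al)$. For all $m\ge1$ and all segment lengths,
\begin{equation}
\Ash(n_1,\dots,n_s;m)\asymp\sum_{i=1}^s\omega(n_i,m),\qquad
\text{where }\ \omega(n,m)=\bigl(n-\ell(m)\bigr)^++m^{-\gamma_n}.
\end{equation}
In particular, $\Apar(n,m)\asymp m^{-\gamma_n}$ whenever $n\le\ell(m)$.
\end{theorem}

\begin{theorem}\label{thm:need}
Consider systems without sharing.
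\begin{itemize}
\item[(a)] Let $F$ have index $\beta\in[1,\al)$ and put $g=\lceil\al/\beta\rceil-1$. Let $\Apar^{(q)}(n,m)$ be the optimum when at most $q\ge1$ positive speeds, chosen freely in advance, may be used. Then
$\inf_m\Apar^{(q)}(n,m)=c_\al(n-gq)^++O(1)$.
\item[(b)] A policy with power at most $P$ that almost surely delivers every update it creates, in order of creation, has $\bar\Delta\ge c_\al nP^{-1/\al}$.
\item[(c)] If $F(x)\le c_+x^\al$ on $[0,1]$, then $\Aser(n)$ and $\Apar(n,m)$ both equal $c_\al n+O(1)$, uniformly in $m>(\al-1)/2$.
\end{itemize}
\end{theorem}

\section{Lower Bounds: Pricing a Single Thread}\label{sec:converse}
In this section we use only the upper bound in~\eqref{eq:index}, with $1\le\beta\le\al$. Let $\mathcal F\subseteq(0,\infty)$ be the set of permitted speeds. No constant below depends on $\mathcal F$.

\subsection{Plans and Prices}
A \emph{plan} for one step is a deterministic speed profile $\phi:[0,\infty)\to\mathcal F\cup\{0\}$. Applied to a workload $C$, it gives a completion time, an energy and a busy time:
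\[
\tau=\inf\Bigl\{u:\int_0^u\phi\ge C\Bigr\}\in(0,\infty],\qquad
\en=\int_0^\tau\phi^\al,\qquad U=\int_0^\tau\mathbf 1\{\phi>0\}.
\]
Reward functions are bounded, continuous and nonnegative on $[0,\infty)$, and are set to $0$ at $\infty$. Write $v\preceq w$ if
\[
\E[v(t+\tau)]\le w(t)+\E[\en]\quad\text{for every plan and every }t\ge0 .
\]
A reward $R$ \emph{has price $\nu$ over $n$ steps} if there is a chain $R\le v_0\preceq v_1\preceq\dots\preceq v_{n-1}$ such that
\begin{equation}\label{eq:first}
\E[v_{n-1}(t+\tau)]\le\E[\en]+\nu\,\E[U]\quad\text{for every plan and every }t\ge0 .
\end{equation}

\begin{lemma}\label{lem:decouple}
Let $R$ have price $\nu$ over $n$ steps. Under any policy, take a collection of $n$-step threads, each with a clock that runs at unit rate from a nonnegative initial reading. Suppose that membership and initial readings are known when the threads are created. Let $T_i$ be the reading when thread $i$ completes, with $T_i=\infty$ if it never does. Then
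\[
\E\sum_iR(T_i)\le\E[\text{energy spent on the collection}]+\nu\,\E[\text{processor time spent on its first steps}].
\]
\end{lemma}
\begin{proof}
Number all threads in order of creation. Choose a step of thread $i$, and condition on the seed and on all workloads other than the workload $C$ of that step. By causality, this determines whether thread $i$ belongs to the collection and enters the step, and its clock reading on entry. Until the step ends, the observations of the policy do not depend on $C$. The speed given to the thread therefore follows a plan.

Suppose that $j<n$ steps remain on entry. The relation $v_{j-1}\preceq v_j$ then bounds the expected value of $v_{j-1}$ on exit by the value of $v_j$ on entry plus the expected energy of the step. For the first step use~\eqref{eq:first}. Remove the conditioning and add the $n$ inequalities. The intermediate terms cancel, which gives the claim for thread $i$. All remaining terms are nonnegative, so we may sum over $i$.
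\end{proof}

\subsection{The Later Steps}
The average age will be bounded through the quadratic reward
\[
R_r(t)=r\,\zeta(t)^2,\qquad \zeta(t)=\Bigl(\frac{\al+1}2-\frac{(\al-1)t}{2r}\Bigr)^+ .
\]
It is scaled so that $r$ units of deterministic work just break even. The total work of $r$ random steps fluctuates by order $\sqrt r$, and a policy may abandon unlucky threads. The next lemma shows that the value of a thread nevertheless becomes small after only a constant number of additional steps.

\begin{lemma}\label{lem:bulk}
There is $\kappa>0$, depending only on $\al$ and $F$, such that for every $r\ge1$ there is a chain $R_r\le G_0\preceq G_1\preceq\cdots$ with
\begin{equation}\label{eq:decay}
G_j(t)\le Ke^{-\kappa(j-r+t)},\qquad j\ge r,\ t\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Construction.} Let $\bar z=(\al+1)/2$. The function $z+\al z^{-1/\al}-(\al+1)$ and its derivative vanish at $z=1$. Its second derivative is bounded below by a positive constant on $(0,\bar z]$. Hence we can fix $\delta\in(0,1/(6\bar z)]$ such that
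\[
d(z)=(\al+1)z-z^2+\delta z(z-1)^2
\]
satisfies, on $[0,\bar z]$,
\begin{equation}\label{eq:d}
d(z)\le\al z^{1-1/\al},\qquad d''(z)\le-1,\qquad z\le d(z)\le(\al+2)z .
\end{equation}
Put $z_1=\delta/4$. Let $Z$ consist of $0$, $z_1$, and the grid points $2z_1+i/\sqrt r\le\bar z$ for $i=0,1,\dots$. Define lines $\Lambda_z(t)=a_z-(\al-1)zt$, where
\[
a_0=0,\qquad a_{z_1}=(\al+1)rz_1,\qquad a_z=(\al+1)rz-rz^2+1\ \text{ at grid points}.
\]
For a constant $\Theta$ chosen below, set
\[
G_j(t)=\Theta\ln\sum_{z\in Z}\exp\frac{\Lambda_z(t)-j\,d(z)}\Theta .
\]
Each $G_j$ is nonnegative and decreases to $0$ as $t\to\infty$.

We have $G_0\ge\max_z\Lambda_z$. If $0<\zeta\le2z_1$, then $\Lambda_{z_1}=2rz_1\zeta\ge r\zeta^2$. If $\zeta>2z_1$, a grid point $z$ within $1/\sqrt r$ of $\zeta$ has $\Lambda_z=r\zeta^2+1-r(z-\zeta)^2\ge r\zeta^2$. Hence $G_0\ge R_r$.

\emph{One step.} Fix $j\ge1$, $t\ge0$ and a plan. Let $\langle\cdot\rangle$ denote the average over $Z$ with weights proportional to the terms of the sum in $G_j(t)$. Let $\mu$ and $\sigma^2$ be the mean and variance of $z$ under these weights. They do not depend on $C$. Put $\tau'=\min\{\tau,(\al+2)C/(\al-1)\}$. We claim that
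\begin{equation}\label{eq:amgm}
(\al-1)\mu\tau'+\en\ge C\,d(\mu).
\end{equation}
If $\tau'<\tau$, this follows from $d(\mu)\le(\al+2)\mu$. Otherwise the step finishes, and Jensen's inequality gives $\en\ge C^\al\tau^{1-\al}$. By the weighted arithmetic-geometric mean inequality, the left side of~\eqref{eq:amgm} is then at least $\al\mu^{1-1/\al}C\ge Cd(\mu)$.

The function $y(z)=d(z)-(\al-1)\tau'z$ has Lipschitz constant at most $K(1+C)$ on $[0,\bar z]$. So its variance under the weights is at most $K(1+C)^2\sigma^2$, and its oscillation is at most $K(1+C)$. Apply $e^x\le1+x+x^2e^{|x|}$ to $x=(y-\langle y\rangle)/\Theta$. Since $G_{j-1}$ is decreasing,
\[
G_{j-1}(t+\tau)-G_j(t)\le\Theta\ln\langle e^{y/\Theta}\rangle
\le\langle y\rangle+\frac{K\sigma^2}\Theta(1+C)^2e^{K(1+C)/\Theta},
\]
where $K$ depends only on $\al$. By~\eqref{eq:d}, $\langle d\rangle\le d(\mu)-\sigma^2/2$. Together with~\eqref{eq:amgm}, this gives
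\[
G_{j-1}(t+\tau)-G_j(t)-\en\le(1-C)\,d(\mu)+\sigma^2\Bigl(\frac K\Theta(1+C)^2e^{K(1+C)/\Theta}-\frac12\Bigr).
\]
The first term has mean zero. Because $C$ has an exponential moment, we can fix $\Theta$, depending only on $\al$ and $F$, so that the bracket has nonpositive mean. Then $G_{j-1}\preceq G_j$.

\emph{Decay.} We have $a_{z_1}-rd(z_1)=r\delta z_1\bigl(\tfrac14-(1-z_1)^2\bigr)\le0$. At grid points, $a_z-rd(z)\le1-2\delta z_1r(z-1)^2$. The grid has spacing $1/\sqrt r$, so $\sum_{z\ne0}\exp\bigl((a_z-rd(z))/\Theta\bigr)\le K$ uniformly in $r$. Every nonzero $z\in Z$ has $d(z)\ge z\ge z_1$. The bound $\ln(1+x)\le x$ now gives~\eqref{eq:decay} with $\kappa=z_1\min\{1,\al-1\}/\Theta$.
\end{proof}

\subsection{The Early Steps}
Once the value of a thread is small, each further step shrinks it much faster.

\begin{lemma}\label{lem:tail}
There is a constant $K_*\ge1$ such that, with
\[
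h(\eps)=\sup_{f\in\mathcal F\cup\{0\}}\bigl(K_*\eps f^\beta-f^\al\bigr),
\]
the following holds for every plan, every $t\ge0$ and every $\eps\ge0$ with $h(\eps)<\infty$:
\[
\E\bigl[\eps e^{-\kappa(t+\tau)}\bigr]\le\E[\en]+h(\eps)\,e^{-\kappa t}\min\{1,\E[U]\}.
\]
\end{lemma}
\begin{proof}
Fix $x_0\in(0,1]$ with $F(x_0)\le1/2$. Given $u>0$, let $u'$ be the smaller of $u$ and the time at which the planned work reaches $x_0$. If $C>x_0$, the plan runs at least until $u'$. Therefore
\[
\int_0^{u'}\phi^\al\le2\,\E[\en],\qquad\int_0^{u'}\mathbf 1\{\phi>0\}\le\min\{u,2\,\E[U]\}.
\]
Put $K'=\max\{c_+,x_0^{-\beta}\}$. By~\eqref{eq:index} and Jensen's inequality,
\[
\Pr[\tau\le u]\le K'\Bigl(\int_0^{u'}\phi\Bigr)^\beta\le K'u^{\beta-1}\int_0^{u'}\phi^\beta .
\]
By the definition of $h$, $K_*\eps\phi^\beta\le\phi^\al+h(\eps)\mathbf 1\{\phi>0\}$. It follows that
\[
K_*\eps\Pr[\tau\le u]\le K'u^{\beta-1}(2+u)\bigl(\E[\en]+h(\eps)\min\{1,\E[U]\}\bigr).
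\]
Integrate against $\kappa e^{-\kappa u}du$, and take $K_*$ at least $K'\int_0^\infty\kappa e^{-\kappa u}u^{\beta-1}(2+u)\,du$. This proves the case $t=0$. Multiplying by $e^{-\kappa t}\le1$ proves the general case.
\end{proof}

Write $h^k$ for the $k$th iterate of $h$. By Lemma~\ref{lem:tail}, the reward $\eps e^{-\kappa t}$ has price $h^k(\eps)$ over $k$ steps, with chain $v_j(t)=h^j(\eps)e^{-\kappa t}$.

Suppose that $\beta<\al$. Only speeds with $f^{\al-\beta}<K_*\eps$ contribute to the supremum, so $h(\eps)\le(K_*\eps)^{1/\theta}$. With $Q=K_*^{\al/\beta}$, this reads
\begin{equation}\label{eq:iterate}
Qh(\eps)\le(Q\eps)^{1/\theta},\qquad\text{and hence}\qquad h^k(\eps)\le(Q\eps)^{\theta^{-k}} .
\end{equation}

For any $\beta\le\al$, fix $\eps_0=e^{-1}K_*^{-\lceil\al/\beta\rceil}$ and put $\eps_k=h^k(\eps_0)$. By~\eqref{eq:decay}, there is an integer constant $K_0$ such that $G_{r+K_0}(t)\le\eps_0e^{-\kappa t}$ for every integer $r\ge1$. Joining the two chains shows that, for integers $r,k\ge1$,
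\begin{equation}\label{eq:price}
R_r\text{ has price }\eps_k\text{ over }r+K_0+k\text{ steps}.
\end{equation}
When $\beta<\al$, \eqref{eq:iterate} gives $\eps_k\le\exp(-\theta^{-k})$. Thus, for $x\ge1$,
\begin{equation}\label{eq:small}
\eps_k\le1/x\quad\text{for }k=\lfloor\ell(x)\rfloor+1 .
\end{equation}

\subsection{From Prices to Age}
\begin{lemma}\label{lem:age}
Suppose that there is no sharing and that at most $m$ processors can execute step $1$. Then, for every $k\ge1$, every policy with speeds in $\mathcal F$ and power at most $P_0=(\al-1)/2$ satisfies
\[
P_0^{1/\al}\bar\Delta\ge c_\al(n-k-K_0)-Kmn\,\eps_k .
\]
\end{lemma}
\begin{proof}
Let $r=n-k-K_0$. We may assume that $r\ge1$. Put
\begin{equation}\label{eq:blambda}
b=\frac{(\al+1)r}{\al-1},\qquad\lambda=\frac{2r}{(\al-1)^2},
\end{equation}
so that $\lambda R_r(t)=\frac12((b-t)^+)^2$. Stop all processors at time $H$. Let update $i$ have timestamp $S_i$ and delivery time $S_i+T_i$. For $t\le H$,
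\[
b-\Delta(t)\le(b-t)^++\sum_i\bigl(b-(t-S_i)\bigr)^+\mathbf 1\{S_i+T_i\le t\},
\]
because one of the terms on the right equals $(b-\Delta(t))^+$. Integrate over $t$, and apply Lemma~\ref{lem:decouple} with~\eqref{eq:price}:
\[
bH-\E\int_0^H\Delta(t)\,dt\le\frac{b^2}2+\lambda\,\E\sum_iR_r(T_i)\le\frac{b^2}2+\lambda\,\E\,\en[0,H]+\lambda\eps_kmH .
\]
Hence $\bar\Delta\ge b-\lambda P_0-\lambda m\eps_k=\al r/(\al-1)-\lambda m\eps_k$. Finally, $\lambda\le Kn$.
\end{proof}

\section{Policies: Slow Trials with Restarts}\label{sec:policies}
\subsection{Trials and Rounds}
A \emph{trial} tries to take a new thread through its first $k$ steps in one unit of time. Each step has a fixed time slot and a fixed speed. The thread is discarded if a step does not finish within its slot. For $k=0$, the trial does nothing and always succeeds.

\begin{lemma}\label{lem:trial}
Suppose only that $F(x)\ge c_-x^\beta$ on $[0,1]$, with $\beta<\al$. There is a constant $B>0$ with the following property. For every $k\ge1$ and $\eps\in(0,1]$, there is a trial whose success probability $\pi$ satisfies
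\begin{equation}\label{eq:pi}
\ln(1/\pi)\le B\theta^{-k}+(\theta^{-k}-1)\ln(1/\eps)
\end{equation}
and whose expected energy is at most $\eps\pi/c_-$.
\end{lemma}
\begin{proof}
Number the steps backward, so that $j=1$ is the last step of the trial. Give step $j$ a slot of length $2^{-j}$ and the speed $2^jw_j$, where
\[
\pi_0=1,\qquad w_j=\bigl(2^{-\al j}\eps\,\pi_{j-1}\bigr)^{1/(\al-\beta)}\le1,\qquad\pi_j=\pi_{j-1}F(w_j).
\]
Then $\pi=\pi_k$, and step $j$ is reached with probability $\pi/\pi_j$. The expected energy is at most
\[
\sum_{j=1}^k\frac{\pi}{\pi_j}\,2^{j(\al-1)}w_j^\al\le\frac\pi{c_-}\sum_{j=1}^k\frac{2^{j(\al-1)}w_j^{\al-\beta}}{\pi_{j-1}}\le\frac{\eps\pi}{c_-}.
\]
Put $y_j=-\ln(\eps\pi_j)$. From $F(w_j)\ge c_-w_j^\beta$ we get $y_j\le y_{j-1}/\theta+Kj$. Hence $\theta^ky_k\le y_0+B$ with $B=K\sum_{j\ge1}j\theta^j$, which is~\eqref{eq:pi}.
\end{proof}

The speeds in this trial increase from each step to the next. This extends the pattern found in~\cite{RSY}, where the second step was best run at least as fast as the first.

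Given $M$ processors, a \emph{round} runs $M'=\min\{M,\lceil1/\pi\rceil\}$ trials side by side. We repeat rounds until one contains a success, and keep one successful thread, the \emph{winner}. Since $M'\pi\le2$, a round succeeds with probability at least $1-e^{-M'\pi}\ge M'\pi/3$. The number $N$ of rounds is geometric. Using Wald's identity for the energy, we obtain
\begin{equation}\label{eq:rounds}
\E[N^2]\le18\max\{1,(M\pi)^{-2}\},\qquad\E[\text{energy of all rounds}]\le K\eps .
\end{equation}

\subsection{Updating One at a Time}
\begin{lemma}\label{lem:cycle}
Suppose that an empty system can generate and deliver an update in a time $Y$ with $\E[Y^2]=O(\Omega^2)$, using expected energy $O(\Omega)$. Then $A=O(\Omega)$.
\end{lemma}
\begin{proof}
Repeat the procedure in i.i.d.\ cycles of length $Y'=\max\{Y,\Omega\}$. The power is $O(1)$. The age is at most the length of the previous cycle plus the elapsed part of the current one. Its average is therefore at most $\E[Y']+\E[Y'^2]/(2\E[Y'])=O(\Omega)$.
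\end{proof}

\subsection{Periodic Updating}
The sharp constant $c_\al$ needs nearly periodic updates, and several of them may be in progress at once. In a parallel system with $m>(\al-1)/2$, we form $m_0=\lfloor(\al+1)/2\rfloor$ groups of $M=\lfloor m/m_0\rfloor\ge m/(2m_0)$ processors. In the series system we put $M=1$, and a trial moves along the first $k$ processors.

\begin{lemma}\label{lem:periodic}
Let $0\le k\le n$ and $r=n-k$. Suppose that a trial for the first $k$ steps has success probability $\pi$ and expected energy $O(\pi)$, and that $1/\pi=O(M\sqrt{r+1})$. Then $A\le c_\al r+O(1)$, using only one speed in addition to those of the trial.
\end{lemma}
\begin{proof}
A \emph{job} runs rounds until it has a winner, and then executes the remaining $r$ steps at speed $1$. As in~\eqref{eq:rounds}, $\E[N^2]\le K(r+1)$, and the expected energy of a job is at most $r+K$. For bounded $r$, Lemma~\ref{lem:cycle} with $\Omega=1$ gives the claim. We therefore assume that $r$ is large.

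Start job $i$ at time $iL$, where $L=2r/(\al-1)$. In the parallel system, assign it to group $i\bmod m_0$. Since $m_0>(\al-1)/2$, we can fix $\eta>0$, depending only on $\al$, such that
\[
3\eta r<L,\qquad(1+2\eta)r<m_0L .
\]
Let $W_j$ be the sum of the first $j$ remaining workloads of the winner. Call the job \emph{good} if $N\le\eta r$ and $|W_j-j|\le\eta r$ for all $j\le r$. Cancel it as soon as it is known not to be good.

The rounds of job $i$ then lie in $[iL,iL+\eta r]$, and all its work on step $k+j$ lies in $[iL+j-\eta r,\ iL+j+2\eta r]$. Hence no two jobs need the same processor at the same time in either architecture, and deliveries occur in order. Jobs are i.i.d. By the inequalities of Markov and Kolmogorov, a job fails to be good with probability $p\le K/r\le1/2$.

A good job has timestamp $iL+N-1$ and latency $T=1+W_r$. Given that the job is good, $N$ and $T$ are still independent. The gap between the timestamp of a good job and that of the previous good job is $X=L\Gamma+N'-N''$. Here $\Gamma$ is geometric with parameter $1-p$, the variables $N'$ and $N''$ have the conditional law of $N$, and $\Gamma,N',N'',T$ are independent.

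The pairs $(X,T)$ form a stationary ergodic sequence, and the age has uniformly bounded second moments. The sawtooth formula $\bar\Delta=(\E[XT]+\E[X^2]/2)/\E[X]$, see~\cite{survey}, therefore gives
\[
\bar\Delta\le1+\frac r{1-p}+\frac{L(1+p)}{2(1-p)}+\frac{\E[N^2]}L=\frac{\al r}{\al-1}+O(1).
\]
The power is at most $(r+K)/L=P_0(1+K/r)$. Multiplying the age by the $\al$th root of the power gives $c_\al r+O(1)$.
\end{proof}

\section{Servers in Series and in Parallel}\label{sec:serpar}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
In the series system only one processor can execute step $1$. We treat both systems together by reading $m=1$ for the series system.

For the lower bound, apply Lemma~\ref{lem:age} with $k=\lfloor\ell(mn)\rfloor+1$. By~\eqref{eq:small}, $mn\,\eps_k\le1$. Since also $A\ge0$, we get $A\ge c_\al(n-\ell(mn))^+-K$.

For the upper bound, fix an integer $K_1\ge0$ with $B\theta^{K_1}\le1/4$, and put
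\[
k=\min\bigl\{n,(\lfloor\ell(mn)\rfloor-K_1)^+\bigr\},\qquad r=n-k=(n-\ell(mn))^++O(1).
\]
Use the trial of Lemma~\ref{lem:trial} with $\eps=1$, or the empty trial if $k=0$. In either case $1/\pi\le(emn)^{1/4}$. If $m\ge n$, this is $O(M)$. If $m<n$, then $k\le\ell(n^2)$, so $n=O(r+1)$ and $1/\pi=O(M\sqrt{r+1})$. Lemma~\ref{lem:periodic} gives $A\le c_\al r+O(1)$.

The last assertion follows from $0\le\ell(n^2)-\ell(n)\le\ln2/\ln(1/\theta)$.
\end{proof}

Note that $\ell(mn)-\ell(n)=\log_{1/\theta}\bigl(1+\ln m/\ln(en)\bigr)$. A parallel system without sharing therefore needs more than polynomially many processors to beat a long series system by an unbounded amount.

\section{Parallel Servers with Shared Intermediate Updates}\label{sec:share}
We prove Theorem~\ref{thm:share} by showing that the least cost of one segment, counted as time plus energy, has order $\omega$. We use the elementary relations
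\begin{equation}\label{eq:gamma}
\al\gamma_n(\theta^{-n}-1)=1,\qquad\theta^{-n}\le\frac\al\beta(\theta^{-n}-1),\qquad\gamma_n\le\theta^n .
\end{equation}
Put $\Omega=\sum_i\omega(n_i,m)$.

\subsection{Lower Bound}
\begin{lemma}\label{lem:segment}
There is a constant $c>0$ with the following property. Under any policy for $m$ processors, let $\xi\le\xi'$ be bounded stopping times. Take a collection of $n$-step threads created at or after $\xi$, with membership known at creation. Let $D$ be the event that one of them completes by $\xi'$. Then
\[
c\,\omega(n,m)\Pr[D]\le\E[\xi'-\xi]+\E\,\en[\xi,\xi'] .
\]
\end{lemma}
\begin{proof}
Stop all processors at $\xi'$, and let every clock show the time since $\xi$. Let $R$ be convex and nonincreasing, with price $\nu$ over $n$ steps. On $D$, the total reward is at least $R(0)-|R'(0)|(\xi'-\xi)$. Lemma~\ref{lem:decouple} gives
\begin{equation}\label{eq:seg}
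R(0)\Pr[D]\le\bigl(|R'(0)|+m\nu\bigr)\E[\xi'-\xi]+\E\,\en[\xi,\xi'] .
\end{equation}
Put $k=\lfloor\ell(m)\rfloor+1$ and $r=n-k-K_0$.

If $r\ge1$, take $R=R_r$. Then $R(0)\ge r$ and $|R'(0)|=(\al^2-1)/2$. By~\eqref{eq:price} and~\eqref{eq:small}, $m\nu\le1$. Since $\omega(n,m)\le r+K_0+2\le Kr$, the claim follows.

If $r\le0$, take $R(t)=\eps e^{-\kappa t}$ with $\eps=Q^{-\al/\beta}m^{-\al\gamma_n}$. By~\eqref{eq:iterate} and~\eqref{eq:gamma}, $m\nu\le m(Q\eps)^{\theta^{-n}}\le\eps$. Apply~\eqref{eq:seg} to the rescaled policy in which speeds are multiplied, and durations divided, by $\rho=\eps^{1/\al}$. After division by $\rho^{\al-1}$, we obtain for the original policy
\[
\rho\Pr[D]\le(1+\kappa)\,\E[\xi'-\xi]+\E\,\en[\xi,\xi'] .
\]
Here $\rho\asymp m^{-\gamma_n}$, so it remains to check that $\omega(n,m)\le Km^{-\gamma_n}$. This is clear if $n\le\ell(m)$. Otherwise $\gamma_n\ln m\le\theta^n\ln m\le1$, so $m^{-\gamma_n}\ge1/e$, while $n-\ell(m)\le K_0+1$.
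\end{proof}

Take a policy with power at most $1$. Put $a=c\Omega/4$ and fix $t>a$. Call a thread \emph{recent} if its timestamp is at least $t-a$. Let $\xi_0=t-a$, and let $\xi_i$ be the earlier of $t$ and the first completion of segment $i$ by a recent thread. Recent threads of segment $i$ are created at or after $\xi_{i-1}$. If $\Delta(t)\le a$, then for every $i$ one of them completes by $\xi_i$. Summing Lemma~\ref{lem:segment} over the segments gives
\[
c\,\Omega\Pr[\Delta(t)\le a]\le a+\E\,\en[t-a,t] .
\]
The long-run average of the right side is at most $2a$. The long-run average of $\Pr[\Delta(t)\le a]$ is therefore at most $1/2$. Hence $\bar\Delta\ge a/2$, and $\Ash\ge c\Omega/8$.

\subsection{Upper Bound}
Consider a segment of $n$ steps, with all $m$ processors available. Let $k_0$ be the largest $k\ge1$ with $B\theta^{-k}\le\ln m$, or $0$ if there is none. Then $k_0\ge\ell(m)-K$.

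Suppose that $n>k_0$. Run rounds on the first $k_0$ steps with $\eps=1$, so that $\pi\ge1/m$, and finish the winner at speed $1$. By~\eqref{eq:rounds}, the root mean square duration and the expected energy are $O(n-k_0)$. Since $\gamma_n\ln m\le\theta^n\ln m<B$, we have $m^{-\gamma_n}\ge e^{-B}$. Hence $n-k_0=O(\omega(n,m))$.

Suppose that $n\le k_0$. Run rounds on all $n$ steps with $\eps=\min\{1,e^{B\al/\beta}m^{-\al\gamma_n}\}$. By~\eqref{eq:pi} and~\eqref{eq:gamma}, $\pi\ge1/m$ for either value of the minimum. Rescale time so that a round lasts $\rho=\eps^{1/\al}$. The root mean square duration is then $O(\rho)$, and the expected energy is $O(\eps\rho^{1-\al})=O(\rho)$. Also $\rho=O(m^{-\gamma_n})$.

Now execute the segments one after another, starting each from the shared output of the previous one. By Minkowski's inequality, the total duration has root mean square $O(\Omega)$. The expected energy is also $O(\Omega)$. Lemma~\ref{lem:cycle} gives $\Ash=O(\Omega)$, which completes the proof of Theorem~\ref{thm:share}.\hfill$\square$

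For equal segments of length $n_1$, the theorem gives two regimes. If $n_1\le\ell(m)$, then $\Ash\asymp(n/n_1)\,m^{-\gamma_{n_1}}$. If $n_1\ge2\ell(m)$, then $\Ash\asymp n$, which a single processor already achieves.

\section{Speed Levels, Wasted Power and Small Workloads}\label{sec:need}
We prove the three parts of Theorem~\ref{thm:need} in turn. Rescaling time preserves each policy class, so the lower bounds may be proved at power $P_0$.

\subsection{Finitely Many Speeds}
Note that $g\beta<\al\le(g+1)\beta$ and $K_*^{g+1}\eps_0<1$. Let $|\mathcal F|\le q$. By~\eqref{eq:iterate}, the sequence $\eps_i$ is nonincreasing. Whenever $\eps_{i+1}>0$, choose a speed $f_i$ that attains $h(\eps_i)$. Then
\[
f_i^{\al-\beta}<K_*\eps_i<1,\qquad\eps_{i+1}\le K_*f_i^\beta\eps_i .
\]
Suppose that one speed $f$ is chosen $g+1$ times, the last of them at index $i$. Then
\[
f^{\al-\beta}<K_*\eps_i\le K_*^{g+1}\eps_0f^{g\beta}<f^{\al-\beta},
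\]
which is impossible. Each speed is thus chosen at most $g$ times, so $\eps_{gq+1}=0$. Lemma~\ref{lem:age} with $k=gq+1$ gives the lower bound for every $m$.

For the upper bound, form $k=\min\{q-1,\lfloor n/g\rfloor\}$ initial blocks of $g$ steps. The total workload of a block is at most $x$ with probability at least $F(x/g)^g\ge c_-^g(x/g)^{g\beta}$, for $x\le1$. Since $g\beta<\al$, Lemma~\ref{lem:trial} applies with blocks in place of steps. With $\eps=1$, it gives a trial with $k$ speeds and expected energy $O(\pi)$. Choose $m$ so large that $M\pi\ge1$. Lemma~\ref{lem:periodic} then applies with $r=n-gk\le(n-gq)^++g$, and it uses at most $q$ speeds. This proves part~(a).\hfill$\square$

\subsection{Policies without Waste}
Use $b$ and $\lambda$ from~\eqref{eq:blambda} with $r=n$. Let update $i$ have timestamp $S_i$, gap $X_i=S_i-S_{i-1}$ (with $S_0=0$), latency $T_i$, total workload $W_i$ and energy $\en_i$. Let $\mathcal D$ be the set of updates delivered by time $H$. Deliveries are in order, so
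\[
\int_0^H\Delta(t)\,dt\ge\sum_{i\in\mathcal D}\Bigl(X_iT_i+\frac{X_i^2}2\Bigr),\qquad\sum_{i\in\mathcal D}X_i=H-\Delta(H).
\]
Put $z=X_i/(\lambda(\al-1))$ and $\psi(x)=x(b-x/2)^+$. As in the proof of~\eqref{eq:amgm},
\[
X_iT_i+\lambda\en_i\ge\lambda W_i\,\al z^{1-1/\al}\ge\lambda W_i\,z(\al+1-z)^+=\frac{W_i}n\,\psi(X_i).
\]
Fix $w>0$, and let $V_i=\min\{W_i/n,w\}$ and $\chi=\E[V_i]\le1$. The variable $V_i$ is independent of everything observed when update $i$ is created. Therefore $\E\sum_{S_i\le H}(V_i-\chi)\psi(X_i)=0$. The updates in this sum that are outside $\mathcal D$ have gaps totalling at most $\Delta(H)$, so they contribute at most $wb\Delta(H)$. Since $x^2/2+\chi\psi(x)\ge\chi bx$, we obtain
\[
\E\int_0^H\Delta(t)\,dt+\lambda\,\E\,\en[0,H]\ge\chi bH-(w+1)b\,\E[\Delta(H)] .
\]
If $\bar\Delta<\infty$, then $\E[\Delta(H)]$ is bounded along some sequence $H\to\infty$. Hence $\bar\Delta+\lambda P_0\ge\chi b$. Letting $w\to\infty$ gives $\bar\Delta\ge\al n/(\al-1)=c_\al nP_0^{-1/\al}$. This proves part~(b).\hfill$\square$

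\subsection{Workloads that Are Rarely Small}
If $F(x)\le c_+x^\al$, then Section~\ref{sec:converse} applies with $\beta=\al$. Since $K_*\eps_0<1$, we have $\eps_1=h(\eps_0)=0$. Lemma~\ref{lem:age} with $k=1$ gives $A\ge c_\al n-K$ for every $m$. Lemma~\ref{lem:periodic} with $k=0$ gives the matching upper bound. This proves part~(c).\hfill$\square$

\section{Numerical Evaluation}\label{sec:num}
We evaluate the formulas in the setting of~\cite{RSY}, with exponential workloads and $\al=5$. Then $\theta=4/5$ and $c_5\approx1.436$, and Theorem~\ref{thm:main} applies for $m\ge3$. To increase $\ell(mn)$ by one step, the quantity $emn$ must be raised to the power $5/4$. With unlimited processors, each speed level is worth $g=4$ steps.

Table~\ref{tab:gamma} lists the exponent of $m$ without sharing. With a checkpoint after every step, the exponent is $4/5$ for every $n$. For two steps, sharing thus raises the exponent from $16/45$ to $4/5$.

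\begin{table}[h]
\centering
\caption{Exponent in $\Apar(n,m)\asymp m^{-\gamma_n}$ as $m\to\infty$, for $\al=5$ and $\beta=1$.}
\label{tab:gamma}
\begin{tabular}{ccccccc}
\toprule
$n$&1&2&3&5&10&20\\
\midrule
$\gamma_n$&0.800&0.356&0.210&0.097&0.024&0.002\\
\bottomrule
\end{tabular}
\end{table}

\section{Open Problems: A Discussion}\label{sec:open}
We have not determined the additive constants in Theorem~\ref{thm:main}. Those given by our proofs may exceed $\ell(mn)$ at practical sizes. In particular, the theorem does not rank the two architectures at $n=2$. For $m\le(\al-1)/2$, we determine the parallel optimum only within constant factors.

The model ignores idle power and the cost of sampling and sharing. Each of these would penalize long sequences of slow trials. Theorem~\ref{thm:share} also relies on the assumption, taken from~\cite{RSY}, that separate executions of the same step have independent workloads. It would be useful to know how much of the gain survives when part of the workload belongs to the update itself. Heavy-tailed workloads, and checkpoints chosen during execution, are also outside our results.

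\section{Conclusion}
For light-tailed i.i.d.\ workloads of index $\beta\in[1,\al)$, we determined how the minimum age under a power budget depends on the number of processors. Without sharing, $m>(\al-1)/2$ parallel processors shorten a long computation by $\log_{1/\theta}\ln(emn)+O(1)$ steps. They do so by running many updates slowly and discarding nearly all of them. A series system can use the same method, and it ties with $n$ parallel processors up to an additive constant. For long computations, gains that are polynomial in the number of processors require frequent sharing of intermediate results.

\end{document}
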